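\documentclass{amsart}
\usepackage{fullpage,parskip}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Tri}{\mathbb{T}}

\title{Invasion by Rare Cooperators on Triangular Grids with Random Asynchronous Updating}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the Prisoner's Dilemma process, the vertices of a graph take turns copying the highest-scoring vertex in their closed neighbourhood. We prove that rare cooperators invade the $n\times n$ triangular torus when the cheating advantage $T$ lies in $(1,\frac65)$. Let each vertex initially cooperate independently with probability $p$. Asymptotically almost surely, cooperators die out if $p\ll n^{-1/2}$, and their long-run density exceeds an absolute positive constant if $p\gg n^{-1/2}$. This holds both for the round-based update scheme of Duffy and Janssen and for updating one uniformly random vertex at a time. For the round-based scheme on the infinite triangular grid, and values of $T$ that allow no ties, we also show that some finite cluster of cooperators converts the whole grid if and only if $T<\frac53$.
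\end{abstract}

\maketitle

\section{Introduction}

In a well-mixed population playing the Prisoner's Dilemma, defectors outscore cooperators, and imitation drives cooperation out. Nowak and May \cite{NM} observed that on a grid, where each player copies its best neighbour, cooperators can survive in clusters. Huberman and Glance \cite{HG} objected that this may depend on all players updating at once. Later simulations found cooperation under asynchronous updating too \cite{NBM}. See \cite{SF} for a survey.

To explain how cooperation arises, one needs more than survival: a few cooperators should be able to spread through a population of defectors. Simulations by Roca, Cuesta and S\'anchez \cite{RCS} indicate that best-neighbour imitation is far more favourable to cooperators on grids that contain triangles. Proofs are difficult because the process is not monotone. A new cooperator raises the scores of the defectors beside it, and these may then halt or reverse the growth.

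Foxall and Lanchier \cite{FL} prove takeover results for asynchronous best-neighbour imitation on lattices, but for the Prisoner's Dilemma their analysis is confined to one dimension. Other rigorous work uses different rules, such as death--birth updating under weak selection \cite{CDP} or comparison with one random neighbour \cite{CY}. The closest work to ours is that of Duffy and Janssen \cite{DJ}, who update the dissatisfied vertices of the square grid in randomly ordered rounds. For a small cheating advantage they find that a cluster of four cooperators stops growing with probability $1$. On the $n\times n$ torus with initial density $p$, they obtain final density $(20+o(1))p^3$ when $n^{-2/3}\ll p\ll n^{-1/2}$, the same upper bound when $n^{-1/2}\ll p\ll n^{-2/5}$, and the lower bound $p^{13}$ for fixed $p$. In these sparse regimes, rare cooperators only become rarer. Duffy and Janssen ask what happens under other asynchronous schemes.

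In this paper we show that the outcome is reversed on the triangular grid, which is the square grid with parallel diagonals added. Let the cheating advantage satisfy $1<T<\frac65$. Our main result, Theorem \ref{thm:main}, states that for $p\gg n^{-1/2}$ the final density is, with high probability, at least a positive constant \emph{independent of $p$}. For $p\ll n^{-1/2}$ it is zero with high probability. We prove this both for the scheme of \cite{DJ} and for fully asynchronous updating. In the latter case, one vertex and its six neighbours already produce a positive density with high probability (Theorem \ref{thm:seven}). To our knowledge this is the first proof that arbitrarily rare cooperators invade a two-dimensional grid under asynchronous best-neighbour imitation in the Prisoner's Dilemma.

Section \ref{sec:prelim} defines the processes. In Section \ref{sec:infinite} we study the infinite grid. There we show that $T=\frac53$ is the threshold for complete takeover under the scheme of \cite{DJ} (Theorem \ref{thm:takeover}), and we examine how growth can come to a halt. Section \ref{sec:torus} applies these results to the torus.

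\section{Preliminaries}\label{sec:prelim}

A \emph{configuration} makes each vertex of a graph a cooperator or a defector. The \emph{support} $d(v)$ of a vertex is its number of cooperating neighbours. As in \cite{DJ}, a cooperator scores $d(v)$ and a defector scores $Td(v)$, where $T>1$ is the \emph{cheating advantage}. We exclude the finitely many $T$ for which a cooperator and a defector can have the same positive score. A vertex is \emph{weak} if the highest score in its closed neighbourhood $N[v]$ belongs to the opposite strategy, and \emph{strong} otherwise. A \emph{move} changes the strategy of one weak vertex. To \emph{update} a vertex is to make a move there if it is weak. A configuration with no weak vertex is \emph{stable}.

We consider two schemes.
\begin{itemize}
\item \emph{Round updating} \cite{DJ}. The vertices that are weak at the start of a round are updated one at a time, in uniformly random order. Scores are recomputed after each update.
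\item \emph{Independent updating} (see \cite{CGN}). At each step one uniformly random vertex is updated. Up to a change of time, this is the same as giving the vertices independent Poisson clocks.
\end{itemize}
On a finite graph, $r_t$ is the density of cooperators at time $t$, and the \emph{final density} is $r_f=\liminf_{t\to\infty}r_t$.

Suppose that the maximum degree is $\Delta\ge2$ and that $1<T<\Delta/(\Delta-1)$. Then larger support wins, and defectors win when supports are equal. Thus:
\begin{itemize}
\item a cooperator $v$ is strong exactly when some cooperator in $N[v]$ has larger support than every defector in $N[v]$;
\item a defector $v$ is strong exactly when some defector in $N[v]$ has support at least that of every cooperator in $N[v]$.
\end{itemize}
We use these two rules constantly, and say that a strong vertex \emph{needs} the vertex they provide. The same rules govern the donation game with benefit-to-cost ratio greater than $\Delta$ on a $\Delta$-regular graph, so our results for small $T$ apply to that game too.

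\begin{proposition}\label{prop:term}
On any finite graph of maximum degree $\Delta\geq2$, with $1<T<\Delta/(\Delta-1)$, independent updating reaches a stable configuration with probability $1$.
\end{proposition}

\begin{proof}
The process is a finite Markov chain, so it suffices to find moves leading from any configuration to a stable one. First remove weak cooperators until none remain. If a weak defector $v$ exists, change it, and again remove weak cooperators until none remain. Let $m_j$ count the cooperators of support $j$. We claim that this operation increases $(m_\Delta,\dots,m_0)$ lexicographically, so that it can be repeated only finitely often.

Let $k$ be the largest support of a cooperator adjacent to $v$. The defectors in $N[v]$ have support less than $k$. Changing $v$ therefore increases $m_{k+1}$, creates no defector of support above $k$, and affects no vertex that had support above $k$. In particular, every cooperator adjacent to a defector of support above $k$ is still strong. So if a cooperator $x$ is weak, all supports in $N[x]$ are at most $k$, and removing $x$ affects no vertex of support above $k$. The same holds for each later removal. Hence $m_{k+1}$ has increased and $m_j$ is unchanged for $j>k+1$.
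\end{proof}

The \emph{triangular grid} $\Tri$ has vertices $(x,y)\in\mathbb Z^2$ with $x+y$ even. The neighbours of $(x,y)$ are its two \emph{row neighbours} $(x\pm2,y)$, its \emph{upper neighbours} $(x\pm1,y+1)$ and its \emph{lower neighbours} $(x\pm1,y-1)$. \emph{Row $y$} consists of the vertices with second coordinate $y$. Twelve symmetries of $\Tri$ fix each vertex. The torus $\Tri_n$ is the quotient of $\Tri$ by the translations $(2n,0)$ and $(n,n)$, and has $n^2$ vertices. Distance means graph distance.

A cooperator is \emph{rich} if its support is at least $4$, \emph{heavy} if it is at least $5$, and a \emph{core} if it is $6$. These words always refer to cooperators. A \emph{cluster} is a connected component of the set of cooperators. The third part of the next lemma adapts the persistent cooperators of \cite{DJ}.

\begin{lemma}\label{lem:basic}
On the triangular grid or torus with $1<T<\frac65$, the following hold.
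\begin{enumerate}
\item A weak defector has a cooperating neighbour of support at least $3$. Hence a newly created cooperator has a rich neighbour.
\item Every vertex of a cluster with at most three vertices is weak.
\item A core with no defector of support $6$ within distance $2$ remains a core under any sequence of moves. No move creates a defector of support $6$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Otherwise the best neighbour $u$ of the weak defector $v$ has support $2$, and all defectors in $N[v]$ have support at most $1$. Then $v$, the two common neighbours of $u$ and $v$, and the next two neighbours of $u$ are all defectors. This gives $d(u)\le1$, a contradiction.

(2) A single cooperator is weak. In a cluster of two or three vertices, all supports are at most $2$, and the ends of each edge have a common defecting neighbour.

(3) A cooperator that changes has a defecting neighbour. A defector adjacent to a defector of support $5$ is strong, since it is not adjacent to a core. So no defector of support $6$ is created. In the absence of such defectors, a core makes its closed neighbourhood strong.
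\end{proof}

\begin{lemma}\label{lem:promote}
Let $1<T<\frac65$. If $\ell$ is rich, then moves within distance $8$ of $\ell$ lead to a configuration with a core within distance $8$ of $\ell$.
\end{lemma}

\begin{proof}
Suppose that $\ell$ is not a core. Remove weak cooperators at distance $2$ or $3$ from $\ell$ until none remain. If a defecting neighbour of $\ell$ is now weak, change it. Otherwise that neighbour needs a defector $q$ with $d(q)\ge d(\ell)\ge4$. At most three neighbours of $q$ lie in $N[\ell]$, so $q$ is adjacent to a strong cooperator, which needs a cooperator of support above $d(\ell)$. In both cases we obtain a cooperator of larger support within distance $4$. Two such steps suffice.
\end{proof}

\section{Evolution of Clusters in the Infinite Triangular Grid}\label{sec:infinite}

\subsection{Growth under round updating}

Following the method of \cite{DJ}, we look for a family of shapes that is preserved from round to round. Number the steps $(2,0)$, $(1,-1)$, $(-1,-1)$, $(-2,0)$, $(-1,1)$, $(1,1)$ as $0,\dots,5$ modulo $6$. A \emph{droplet} is the set of vertices on and inside a simple closed path with step sequence
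$$0^{L_0}\,\omega_0\,1^{L_1}\,\omega_1\cdots5^{L_5}\,\omega_5,$$
where $L_i\ge0$ and $\omega_i$ is a word in the letters $i,i+1$ that begins with $i+1$ and ends with $i$. The six segments $i^{L_i}$ are its \emph{summits}. An occurrence of $(i+1)i$ in $\omega_i$ is a \emph{dent}.

Suppose that the cooperators form a droplet. A boundary vertex has support $5$ at a dent, $4$ where the boundary is straight, and at most $3$ at a convex corner. Since the six staircases $\omega_i$ are monotone, the adjacent defectors form a chordless cycle, and a vertex outside this cycle has at most three neighbours on it. The cycle consists of \emph{fillers}, of support $3$, one in each dent; \emph{caps}, of support $2$, one on each remaining boundary edge; and \emph{corner defectors}, of support $1$.

For $T<\frac32$, call a droplet \emph{admissible} if each $L_i\le2$ and each $\omega_i$ has the form $((i+1)i)^{k_i}$. For $\frac32<T<\frac53$, call it admissible if $1\le L_i\le3$ for each $i$ and no $\omega_i$ has three equal consecutive letters.

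\begin{lemma}\label{lem:round}
Let $1<T<\frac53$. In a round starting from an admissible droplet, the following vertices change, and no others:
\begin{itemize}
\item every filler;
\item the cap of each summit of length $1$, if $T<\frac32$;
\item both caps of each summit of length $2$;
\item the middle cap, and one or both end caps, of each summit of length $3$.
\end{itemize}
\end{lemma}

\begin{proof}
A cooperator adjacent to a filler has a heavy vertex in its closed neighbourhood, and one adjacent to a cap has a rich vertex there. Since $3T<5$ and $2T<4$, every cooperator is strong. Corner defectors are strong: for $T<\frac32$ each is adjacent to a filler, and otherwise $2T>3$. A cap that is not on a summit occurs only for $T>\frac32$. It is adjacent to a filler and is strong because $3T>4$. Thus only fillers and summit caps can be weak.

While one of these awaits its update, each adjacent defector that is not a summit cap has support at most $2$. No filler is adjacent to a filler or a summit cap, so every filler changes. The cap of a summit of length $1$ is weak, and changes, exactly when $2T<3$. On a longer summit the first cap updated changes. So does a cap with exactly one changed cap beside it, since it has support $3$ and a heavy neighbour.

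The remaining case is a summit of length $3$ whose middle cap is updated last. After one end cap changes, the middle cap has support $3$. The cooperators adjacent to the other end cap have support at most $4<3T$, so that cap does not change. The middle cap then changes.
\end{proof}

In terms of the boundary word, every dent $(i+1)i$ becomes $i(i+1)$, and $m$ consecutive changed caps replace $i^m$ by $(i-1)i^{m-1}(i+1)$.

We say that cooperators \emph{take over} if every vertex is a cooperator from some time on.

\begin{theorem}\label{thm:takeover}
Consider round updating on $\Tri$, for a value of $T$ that allows no ties.
\begin{enumerate}
\item If $1<T<\frac53$, then the $55$ cooperators forming a ball of radius $4$ without its corners take over, whatever the update orders.
\item If $T>\frac53$, then no finite set of cooperators takes over, whatever the update orders.
\end{enumerate}
\end{theorem}

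\begin{proof}
(1) The initial set is the droplet with all $L_i=2$ and $\omega_i=(i+1)i$.

Let $T<\frac32$. By Lemma \ref{lem:round}, each summit length follows the cycle $2\to1\to0\to2$. In a round, $k_i$ increases by $1$ minus the number of adjacent summits of length $0$. Starting from any admissible droplet with all $L_i\ge1$, after $t$ rounds we therefore have
\begin{equation}\label{eq:k}
k_i\ \ge\ 1+t-2\cdot\frac{t+1}{3}\ =\ \frac{t+1}{3}.
\end{equation}
In particular the droplet stays admissible.

Let $T>\frac32$, and write $H$ for $i$ and $S$ for $i+1$. The word $\omega_i$ is a product of blocks $S^aH^b$ with $a,b\in\{1,2\}$, and each block becomes $S^{a-1}HSH^{b-1}$. If $L_i\ge2$, the summit prepends $S$ or $SH$ to this word, and its own length becomes $1$ or $2$. If $L_i=1$, the summit absorbs the leading $H$ if there is one, so its length stays at most $3$. The other end of $\omega_i$ behaves symmetrically. No three equal consecutive letters arise. At either end, a letter is added before the first absorption and between any two absorptions, so $\omega_i$ always has length at least $2$. Hence the droplet stays admissible. A summit of length $1$ lengthens within two rounds, since a word beginning $SS$ next begins $SH$.

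In both cases every summit advances outwards infinitely often. The union of the successive droplets contains every vertex that has three neighbours in it. By repeated filling of dents, it contains the lattice hexagon circumscribed about each droplet. These hexagons exhaust $\Tri$.

(2) We use an edge count familiar from bootstrap percolation. A weak defector $v$ satisfies $Td(v)<5$, so $d(v)\le2$. Suppose that a finite set $A$ takes over, and order the vertices by the time of their last change. Each vertex outside $A$ has at most two earlier neighbours. A ball with $m$ vertices therefore spans at most $2m+6|A|$ edges. But it spans $(3-o(1))m$ edges, a contradiction.
\end{proof}

A \emph{rhombus} at $v$ is the set $\{v,\ v+(2,0),\ v+(1,1),\ v+(1,-1)\}$.

\begin{corollary}\label{cor:rhombus}
Let $1<T<\frac65$, and start round updating from a rhombus. There is a choice of orders for the first five rounds after which, whatever the later orders, there are $\Omega(t^2)$ cores at time $t$.
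\end{corollary}

\begin{proof}
In round $1$ the weak vertices are the six defectors adjacent to the two cooperators of support $3$. Update them in cyclic order around these cooperators. All six change, giving a convex hexagon with sides $2,1,1,2,1,1$.

Around a convex hexagon all adjacent defectors are weak. In rounds $2$ and $3$, update them in cyclic order, starting at a corner and finishing on a longest side. The first changes. Each later one but the last has a rich neighbour and no defector of support above $3$ in its closed neighbourhood. The last has support $4$ and a heavy neighbour. All of them change, and the sides become $4,3,3,4,3,3$.

In round $4$, update first the caps not adjacent to corner defectors, then the corner defectors, and then the remaining caps. Each corner defector is adjacent to a cap of support $3$ when its turn comes, so exactly the caps change. We obtain a droplet with all $k_i=1$ and summit lengths $3,2,2,3,2,2$. In round $5$, update the caps in order along each summit. As in Lemma \ref{lem:round}, all fillers and caps change. The result is admissible, with all $L_i\ge1$.

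By \eqref{eq:k}, round $t$ now adds $\Omega(t)$ fillers. At time $t$ the droplet has $\Omega(t^2)$ vertices, of which $O(t)$ are on its boundary.
\end{proof}

\subsection{The boundary of a stable configuration}

From now on $1<T<\frac65$. Independent updating does not preserve droplets, and we must deal with arbitrary configurations. Growth can stop at the edge of an empty half-plane. For example, the following strip of cooperators is stable: all of row $-2$, the vertices with $x\equiv\pm1\pmod 6$ in rows $-1$ and $-3$, and those with $x\equiv0\pmod6$ in rows $0$ and $-4$. We show that every large empty region in a stable configuration has a long straight edge. Later we show that such edges are unlikely to form.

We name the vertices near the origin $u=(0,0)$ as follows.
$$
\begin{array}{r|ccccccc}
 x & -3&-2&-1&0&1&2&3\\ \hline
\text{row }1 & g& &v'& &v& & \\
\text{row }0 & &w'& &u& &w& \\
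\text{row }{-1} & z'& &a& &b& &z\\
\text{row }{-2} & &f'& &e& &f&
\end{array}
$$
We write $[q]=1$ if $q$ is a cooperator and $[q]=0$ otherwise. To apply a statement \emph{at} a vertex is to translate that vertex to the origin.

A vertex $q$ is \emph{open} if there is no cooperator $q+(i,j)$ with $j\in\{1,2\}$ and $-3\le i\le20$. A heavy vertex $q$ is a \emph{link} if $q+(-1,1)$ and $q+(-2,0)$ cooperate and $q+(-3,1)$ defects. Thus a heavy $e$ is a link when $a$ and $f'$ cooperate and $z'$ defects. The cores of the strip above are links.

\begin{lemma}\label{lem:open}
Suppose that the origin is open in a stable configuration. Let $x\in\{0,2,4,6,8\}$.
\begin{enumerate}
\item If $(x,0)$ and $(x+2,0)$ both cooperate, then both have support at most $2$.
\item Neither $(x,0)$ nor $(x+1,-1)$ is heavy.
\item If $(x-3,-1)$ is a defector of support $4$ whose upper neighbours defect, then $(x,-2)$ is a link.
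\item If $b$ is rich and $w$ defects, then $(6,-2)$ is a link.
\item If $e$ is a link, then $(6,-2)$ is a link.
\end{enumerate}
\end{lemma}

\begin{proof}
The vertices of row $1$ that occur below have support at most $2$, and those of row $0$ from $w'$ rightwards have support at most $4$.

(1) Otherwise $(x+1,1)$ is weak.

(2) Suppose that $(x+1,-1)$ is heavy. If both upper neighbours cooperate, one has support at least $3$, contrary to (1). Otherwise its only defecting neighbour $q$ is in row $0$. All defectors in $N[q]$ are then in rows $0$ and $1$, so $q$ is weak.

(3) The three defectors in $N[(x-3,-1)]$ are mutually adjacent, so they have support at most $4$. Hence no neighbour of $(x-3,-1)$ is heavy. The cooperator $(x-1,-1)$ needs a heavy vertex, and by (2) this can only be $(x,-2)$.

(4) The vertex $w$ needs a defector $q$ of support at least $4$. Each row neighbour of $w$ has three defecting neighbours, so $q$ is $w$ or $z$. By (2) there is no heavy vertex in $N[(4,0)]$, so $(4,0)$, being adjacent to $q$, defects. Thus $d(w)\le3$ and $q=z$. Now apply (3) with $x=6$.

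(5) Note that $a$ is not a core. Suppose that $b$ defects. It needs a defector of support at least $5$, which must be $b$ or $z$. That defector has a cooperating upper neighbour, which needs a core. By (2) there is none available. So $b$ cooperates.

\emph{Case 1: $f$ defects.} There is no core in $N[b]$, so defectors adjacent to $b$ have support at most $4$. As $f$ is adjacent to the cooperators $b$, $e$ and $(1,-3)$, at most one of $z$, $(4,-2)$, $(3,-3)$ cooperates. The defector of support at least $5$ needed by $f$ is therefore $(3,-3)$. Hence $(4,-2)$ cooperates and $z$ defects. Now $(4,-2)$ needs a core, which can only be $(6,-2)$. This is a link.

\emph{Case 2: $f$ cooperates.} Suppose that $u$ defects. Then
$$d(a)=3+[w'],\quad d(b)=3+[w]+[z],\quad d(u)=2+[w]+[w'],\quad d(w')\le2,\quad d(w)\le2+[z].$$
So $u$ is strong only if $w$ and $w'$ both cooperate. But then $d(u)=4$, and $w$ is weak by (2). Thus $u$ cooperates and $b$ is rich. As $b$ is not heavy, $w$ defects, and (4) applies.
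\end{proof}

A cooperator $q$ is \emph{exposed} if there is no cooperator $q+(i,j)$ with $0\le j\le10$ and $-3j<i\le60$. Such a vertex is the apex of an empty wedge of angle $150^\circ$.

\begin{lemma}\label{lem:wedge}
If $u$ is an exposed cooperator in a stable configuration, then $(5,-3)$ or $(11,-3)$ is a link.
\end{lemma}

\begin{proof}
The vertices $(6,0)$ and $(5,-1)$ are open. We first prove six facts. Some are also applied at cooperators $(-3j,j)$ with $j\le4$. This is legitimate because the parts of their wedges that we use lie in the wedge of $u$.

\emph{(a) $b$ is not rich.} Otherwise $w$ needs a defector of support at least $4$, which can only be $z$. Lemma \ref{lem:open}(3) at $(6,0)$ makes $(6,-2)$ heavy, contradicting Lemma \ref{lem:open}(2) at $(5,-1)$.

\emph{(b) $a$ cooperates.} Suppose not. Then $w'$ is not rich: either $g$ defects and $w'$ has three defecting neighbours, or (a) applies at $g$. Since $u$ is strong, $b$ or $w'$ cooperates, so $d(a)\ge2$. Thus one of $b,w'$ is a cooperator of support $3$, and all defectors adjacent to $u$ have support at most $2$. From $d(a)=2$ we see that $e$ and $z'$ defect. If the cooperator of support $3$ is $b$, then $z$ cooperates and $d(w)=3$. If it is $w'$, then $g$ cooperates and $d(v')=3$. Both are contradictions.

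\emph{(c) $g$ defects.} Otherwise $(-4,0)$ cooperates, by (b) at $g$. Then $d(w')=4+[z']$, so $w'$ defects, by (a) at $g$. Now $d(a)\le d(w')$, and $u$ is weak.

\emph{(d) If $w'$ cooperates, then $d(u)=d(w')=2$, so $b$ and $z'$ defect.} Otherwise $v'$ needs a defector of support at least $3$, which must be $g$. So $d(g)=3$, the vertex $(-4,0)$ cooperates, and no neighbour of $g$ is rich. In particular $z'$ defects. For $w'$ to be strong we need
$$2+[b]+[e]+[f']=d(a)>d(z')\ge3+[f'],$$
so $b$ and $e$ cooperate. Then $d(u)=3$, and $v$ is strong only if $d(w)=3$. Hence $z$ cooperates and $b$ is rich, contrary to (a).

\emph{(e) $a$ is not heavy.} By (d) we may assume that $w'$ defects. If $a$ were heavy, then $z'$ would cooperate. Every defector in $N[w']$ would have two defecting neighbours, and $w'$ would be weak.

\emph{(f) If $a$ is rich, then $z'$ defects.} Suppose that $a$ is rich and $z'$ cooperates. By (d), $w'$ defects. As $u$ is strong, $d(w')<d(a)=4$. So $w'$ needs $(-4,0)$ to be a defector of support $4$. Its defecting neighbours are $w'$ and $g$, so it has no heavy neighbour. The cooperator $(-5,1)$ needs a heavy vertex, which can only be $(-7,1)$. By (e) at $(-6,2)$, the vertex $(-6,2)$ must defect. Every defector in its closed neighbourhood has two defecting neighbours, so it is weak, a contradiction.

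We now distinguish three cases.

\emph{Case 1: $w'$ cooperates.} By (d), both $u$ and $w'$ need $a$. So $d(a)=2+[e]+[f']$ exceeds both $d(b)\ge2+[e]$ and $d(z')\ge2+[f']$. Hence $d(a)=4$ and $d(b)=3$, and $f$ and $z$ defect. Then $b$ needs $d(f)=4$. By Lemma \ref{lem:open}(3) at $(5,-1)$, the vertex $(5,-3)$ is a link.

\emph{Case 2: $w'$ and $b$ defect.} Now $d(a)=1+[e]+[f']+[z']$ exceeds both $d(b)\ge2+[e]$ and $d(w')\ge2+[z']$. So $e$, $f'$ and $z'$ cooperate, contrary to (f).

\emph{Case 3: $w'$ defects and $b$ cooperates.} Suppose first that $e$ defects. By (a) and (f), neither $a$ nor $b$ is rich. Since $u$ is strong, $d(w)=d(w')=2$, so $z$ and $z'$ defect, and $f$ or $f'$ cooperates. Then $d(e)\ge3$, so $a$ needs $f'$ and $b$ needs $f$. But now $d(e)\ge4\ge d(f)$, and $b$ is weak.

Thus $e$ cooperates, and by (a) both $f$ and $z$ defect. The vertex $w$ needs $d(z)=3$, so $(4,-2)$ and $(5,-1)$ cooperate. If $(3,-3)$ cooperated, then $d(f)=4+[(1,-3)]\ge\max\{d(a),d(e)\}$ and $b$ would be weak. So $(3,-3)$ defects and $(4,-2)$ is not rich. The cooperator $(5,-1)$, being adjacent to $z$, needs a rich vertex. By Lemma \ref{lem:open}(1) at $(5,-1)$, this is $(6,-2)$, and $(7,-1)$ defects. By Lemma \ref{lem:open}(4) at $(5,-1)$, the vertex $(11,-3)$ is a link.
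\end{proof}

Define the following sets of vertices. Their dimensions are not optimised.
\begin{align*}
B&=\{|x|\le1500,\ |y|\le30\}, & B^+&=\{|x|\le1500,\ 1\le y\le30\},\\
\overline B&=\{|x|\le1600,\ |y|\le40\}, & B^0&=\{|x|\le300,\ -3\le y\le0\}.
\end{align*}
A \emph{box} is an image of $B$ under a symmetry of the grid, together with the images of the other three sets. We call $\overline B$ its \emph{frame}. A box is \emph{blocked} in a configuration if $B^0$ contains a cooperator and $B^+$ contains none.

For $h\ge2\cdot10^4$, let $\epsilon\in\{0,1\}$ have the parity of $h$, and consider the boxes
$$B+(4000j+\epsilon,\,-h),\qquad 1\le j\le\lfloor h/10^4\rfloor.$$
Their frames are disjoint, lie in the strip $0<x<h/2$, and are within distance $2h$ of the origin. An \emph{$h$-wall} of a vertex $o$ is an image of this family under one of the twelve symmetries taking the origin to $o$.

\begin{proposition}\label{prop:wall}
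Suppose that, in a stable configuration, the nearest cooperator to $o$ is at distance $\rho$, where $2\cdot10^4\le\rho<\infty$. Then for some $h\in[\rho,2\rho]$, every box of some $h$-wall of $o$ is blocked.
\end{proposition}

\begin{proof}
Take $o$ as the origin. The norm
$$\|(x,y)\|=\max\{7|y|,\ \tfrac72(|x|+|y|),\ 4|x|,\ 2|x|+6|y|\}$$
is invariant under the twelve symmetries, and lies between $7$ and $8$ times the distance to $o$. Choose a cooperator of least norm. By symmetry we may write it as $(x_0,-h)$ with $-h\le x_0\le0$. Its distance from $o$ is $h$, so $\rho\le h\le8\rho/7$. Its norm is $6h+2X$, where $X=\max\{h/2,|x_0|\}$. The vertices
\begin{equation}\label{eq:empty}
(x,-h+j),\qquad 1\le j\le30,\quad |x|<X+3j,
\end{equation}
have smaller norm, so they defect. They include the part $B^+$ of each box in the wall.

Consider a box of the wall with centre $(m,-h)$. If row $-h$ has a cooperator with $|x-m|\le300$, the box is blocked. Otherwise let $(x_1,-h)$ be the last cooperator of this row to the left of $m$. Then $x_0\le x_1<m-300$, and this cooperator is exposed by \eqref{eq:empty}. Lemma \ref{lem:wedge} gives a link in row $-h-3$ at $x_1+5$ or $x_1+11$. Every vertex $(x,-h-1)$ with $x_1+5\le x\le m$ is open. By Lemma \ref{lem:open}(5), links recur at intervals of $6$ until one lies in the part $B^0$ of the box.
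\end{proof}

\subsection{Entering an empty box}

We next show that cooperators cannot reach the middle of an empty box without, at some moment, having the opportunity to build a core in its upper half.

\begin{proposition}\label{prop:escape}
Let $C_0,C_1,\dots$ be configurations, each obtained from the previous one by at most one move. Suppose that $C_0$ has no cooperator in $B$ and that some $C_t$ has a cooperator in $B^0$. Then, for some $s$, moves in $B$ lead from $C_s$ to a configuration with a core in $B^+$.
\end{proposition}

\begin{proof}
Let $\mathcal F$ be the set of configurations obtainable from some $C_s$ by moves in $B$. Every member of $\mathcal F$ is reached from $C_0$ by single moves within $\mathcal F$. Suppose that no member has a core in $B^+$. We prove the following by downward induction on $h=10,9,\dots,-5$.

\begin{quote}
$I(h)$: In the range $|x|\le1480-60(10-h)$, no member of $\mathcal F$ has a heavy vertex in rows $h-1,\dots,22$ or a rich vertex in rows $h+1,\dots,22$.
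\end{quote}

Lemma \ref{lem:promote} gives $I(10)$. By Lemma \ref{lem:basic}(1), $I(h)$ implies that no member has a cooperator in rows $h+2,\dots,21$, in a range narrower by $2$. Thus $I(-5)$ contradicts the hypothesis on $B^0$.

Assume $I(h)$, and translate row $h$ to row $0$. The arguments below are local, and together use a horizontal margin of less than $60$, so we omit the ranges. In every member of $\mathcal F$:
\begin{itemize}
\item[(A)] there is no heavy vertex in row $-1$ or above;
\item[(B)] there is no rich vertex in row $1$ or above, and no cooperator in row $2$ or above.
\end{itemize}
We must exclude heavy vertices from row $-2$ and rich vertices from row $0$. To \emph{tidy around} $\ell$ is to remove weak cooperators in $B\setminus N[\ell]$ until none remain. This keeps us in $\mathcal F$. Each step below also holds after reflection in a vertical line.

\emph{Step 1. If $\ell$ is rich and lies in row $-1$ or $0$, and $\ell+(1,1)$ defects, then $\ell+(2,0)$ defects, $\ell+(3,-1)$ cooperates and $\ell+(5,-1)$ is heavy.}

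Translate $\ell$ to $b$; this preserves (A). Tidy around $b$. It suffices to prove the claim afterwards, since tidying only removes cooperators and leaves $z$ alone. By (A), every defecting neighbour of $b$ is strong, as changing it would make $b$ heavy. So $w$ needs a defector $q$ of support at least $4$. Each cooperating neighbour of $q$ outside $N[b]$ needs a heavy vertex, and so lies in row $-1$ or below. The only possible cooperating neighbour of $q$ above row $-1$ is therefore $u$. It follows that $q=z$, that both upper neighbours of $z$ defect, and that its other four neighbours cooperate. Since $z$ is strong, $(4,-2)$ is not heavy. The heavy vertex needed by $(5,-1)$ is thus $(6,-2)$.

\emph{Step 2. A rich vertex in row $0$ has cooperating upper and lower neighbours, and defecting row neighbours.}

Its upper neighbours cooperate, by Step 1 and (A). If a row neighbour cooperated, an upper neighbour would have support at least $3$. The vertex of row $2$ adjacent to both upper neighbours would then be weak, and changing it would violate (B). The lower neighbours must cooperate to make up the support.

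\emph{Step 3. If $e$ is heavy and $f$ cooperates, then $(6,-2)$ is heavy and $(4,-2)$ cooperates.}

We shall add cooperators only at $a$, $b$ and $u$, so it suffices to prove the conclusion after our moves. Tidy around $e$. No nearby defector in row $-1$ or above now has support at least $5$, since a cooperating upper neighbour of it would need a core, contrary to (A). So if $a$ or $b$ defects, it is weak. In that case change it and tidy around $e$ again. Now $a$ and $b$ cooperate.

Suppose that $b$ is rich. Since $a$ cooperates, the reflection of Step 1 shows that $u$ cooperates. By (A), $w$ defects, and Step 1 gives the conclusion.

Otherwise $u$, $w$ and $z$ defect. It suffices to show that $u$ is weak, since changing it makes $b$ rich. By Step 1, $a$ is not rich. We claim that $z'$ defects. If not, then $f'$ defects and is adjacent to the cooperators $a$, $z'$, $e$ and $(-1,-3)$. So $z'$ needs a heavy vertex, which must be $(-4,-2)$. But then $d(f')\ge5\ge d((-4,-2))$, and $z'$ is weak. This proves the claim.

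By Step 2, none of $(\pm2,0)$, $(\pm4,0)$ is rich. So a cooperator at $w'$, $(\pm1,1)$ or $(\pm3,1)$ has no rich vertex in its closed neighbourhood. Being strong, it is not adjacent to a defector of support at least $3$. A defector in $N[u]$ of support at least $3$ would therefore have all its cooperating neighbours among $a$, $b$ and $(\pm4,0)$. It is adjacent to at most two of these, so no such defector exists. As $d(b)=3$, the vertex $u$ is weak.

\emph{Step 4. There is no heavy vertex in row $-2$.}

A heavy vertex has a cooperating row neighbour. By translation and reflection it suffices to exclude the property $P$ that $e$ is heavy and $f$ cooperates. Let $P'$ be the property that $(6,-2)$ is heavy and $(4,-2)$ cooperates. By Step 3 and its reflection, $P$ and $P'$ are equivalent on $\mathcal F$. They depend on the disjoint sets $N[e]$ and $N[(6,-2)]$, so a single move cannot change both. Both fail in $C_0$, and hence both fail throughout $\mathcal F$.

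\emph{Step 5. There is no rich vertex in row $0$.}

Suppose that $u$ is rich, and tidy around $u$. By Step 2, $v$ and $b$ cooperate and $w$ defects. By (A), $w$ is strong, so it needs a defector $q\in\{w,z,(4,0),(3,1)\}$ of support at least $4$. By Step 4, each cooperating neighbour of $q$ lies in $N[u]$, or in row $-2$ or below. Each candidate for $q$ has at most three such cooperating neighbours. This contradiction completes the induction.
\end{proof}

\section{Growth in the Toroidal Grid}\label{sec:torus}

An event holds \emph{asymptotically almost surely (a.a.s.)} if its probability tends to $1$ as $n\to\infty$. We write $f\ll g$ when $f/g\to0$. The process is the same for all $T\in(1,\frac65)$, so the constants in this section are absolute.

We begin with independent updating, where Proposition \ref{prop:term} provides a stable final configuration. Call the initial configuration \emph{sparse} if either its vertices cooperate independently with probability $p\le\frac12$, or it is a fixed configuration with at most seven cooperators.

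\begin{lemma}\label{lem:blocked}
There is a constant $\gamma>0$ with the following property. Under independent updating on $\Tri_n$ from a sparse initial configuration, any $k$ boxes with disjoint embedded frames are all blocked in the final configuration with probability at most $(1-\gamma)^{k-7}$.
\end{lemma}

\begin{proof}
Put $m=|\overline B|$ and $M=2^{|B|}$. Condition on the initial configuration, and consider the $k'$ boxes whose frames initially contain no cooperator. For each, wait until the first time at which moves in $B$ can lead to a core in $B^+$. Fix a shortest such sequence of moves, and pad it with arbitrary vertices of $B$ to length $M$. The box's \emph{trial} succeeds if the next $M$ updates falling in its frame follow this sequence.

Updates outside the frame do not affect which vertices of $B$ are weak. A successful trial therefore creates a core in $B^+$, and this core is permanent by Lemma \ref{lem:basic}(3). By Proposition \ref{prop:escape}, a box that ends up blocked has started its trial, and so has failed it.

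For box $i$, let $Z_i=1$ once its trial has had an incorrect update. Until then let $Z_i=1-m^{-(M-j)}$, where $j\le M$ is the number of correct updates so far, with $j=0$ before the trial starts. An update changes at most one $Z_i$, and preserves its conditional mean. So $\prod_iZ_i$ is a bounded martingale. If all the boxes end up blocked, it converges to $1$. This has probability at most $(1-m^{-M})^{k'}$.

With at most seven initial cooperators, $k'\ge k-7$. In the random case each frame is empty independently with probability at least $2^{-m}$. In both cases $\gamma=2^{-m}m^{-M}$ works.
\end{proof}

\begin{lemma}\label{lem:dichotomy}
There are constants $c,K>0$ such that, under independent updating on $\Tri_n$ from a sparse initial configuration, a.a.s.\ one of the following holds:
\begin{enumerate}
\item $r_f=0$; or
\item $r_f\ge c$, and every vertex is within distance $K\log n$ of a cooperator in the final configuration.
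\end{enumerate}
\end{lemma}

\begin{proof}
Call a vertex \emph{$h$-bad} if all boxes of one of its $h$-walls are blocked in the final configuration. For $h\le2n$ and large $n$, the frames of a wall are embedded and disjoint in $\Tri_n$. By Lemma \ref{lem:blocked} there are constants $\beta>0$ and $h_0\ge2\cdot10^4$ such that, for $h_0\le h\le2n$, any $k$ vertices at mutual distances greater than $4h$ are all $h$-bad with probability at most
$$12^k(1-\gamma)^{k\lfloor h/10^4\rfloor-7}\le e^{-\beta hk}.$$
Taking $k=1$ and $K=4/\beta$, we see that a.a.s.\ no vertex is $h$-bad with $K\log n\le h\le2n$.

Now let $h_0\le h<K\log n$. A ball of radius $4h$ has at most $100h^2$ vertices. So if more than $n^2/h^2$ vertices are $h$-bad, we can choose $k=\lceil n^2/(100h^4)\rceil$ of them at mutual distances greater than $4h$. If $h_0$ is large enough, this has probability at most
$$\binom{n^2}{k}e^{-\beta hk}\le\left(100e\,h^4e^{-\beta h}\right)^k\le2^{-k}.$$
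The sum of these bounds over $h<K\log n$ tends to $0$. Hence a.a.s.\ at most $n^2\sum_{h\ge h_0}h^{-2}\le n^2/2$ vertices are $h$-bad for some $h\in[h_0,2n]$.

Suppose that the final configuration has a cooperator, and lift it to a periodic stable configuration of $\Tri$. By Proposition \ref{prop:wall}, a vertex at distance $\rho\ge h_0$ from the cooperators is $h$-bad for some $h\in[\rho,2n]$. So all such distances are less than $K\log n$, and at least half of the vertices are within distance $h_0$ of a cooperator. This gives $r_f\ge\frac12(3h_0^2+3h_0+1)^{-1}$.
\end{proof}

\begin{theorem}\label{thm:seven}
Let $1<T<\frac65$. Consider independent updating on $\Tri_n$, where the initial cooperators are one vertex and its six neighbours. There are absolute constants $c,K>0$ such that a.a.s.\ $r_f\ge c$ and every vertex is within distance $K\log n$ of a cooperator in the final configuration.
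\end{theorem}

\begin{proof}
The initial core is permanent by Lemma \ref{lem:basic}(3). Apply Lemma \ref{lem:dichotomy}.
\end{proof}

We can now prove the main result. For round updating we use the device from \cite{DJ} of treating well-separated clusters as though each were alone in the plane.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ for which the following holds. Let $1<T<\frac65$, and let each vertex of $\Tri_n$ initially cooperate independently with probability $p=p(n)$. Under either round updating or independent updating:
\begin{enumerate}
\item if $p\ll n^{-1/2}$, then a.a.s.\ $r_f=0$;
\item if $p\gg n^{-1/2}$, and in particular if $p>0$ is fixed, then a.a.s.\ $r_f\ge c$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) The expected number of connected sets of four cooperators is $O(n^2p^4)=o(1)$. So a.a.s.\ every cluster has at most three vertices. By Lemma \ref{lem:basic}, no defector is ever weak, and each cooperator changes when it is first updated.

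(2) Fix a small constant $p_0\in(0,\frac12)$. By passing to subsequences we may assume that $p\ge p_0$ for all $n$ or that $p<p_0$ for all $n$. In the first case, Chebyshev's inequality shows that a.a.s.\ at least $\frac12p_0^{19}n^2$ vertices have only cooperators within distance $2$. These are permanent cores. We may therefore assume that $p<p_0$.

\emph{Independent updating.} By Lemma \ref{lem:dichotomy} it suffices to produce one permanent core. Choose $\Omega(n^2)$ disjoint balls of radius $4$. Independently for each ball, with probability $\Omega(p^4)$, its cooperators are exactly a rhombus at its centre, and its first three updates visit the defecting neighbours of the centre in cyclic order. All three then change, and the centre becomes a permanent core. Since $n^2p^4\to\infty$, this a.a.s.\ happens in some ball.

\emph{Round updating.} Give each vertex an independent uniform label in each round, and update the weak vertices in order of their labels. Put $R=\lfloor\delta p^{-2}\rfloor$, where $\delta>0$ is a small constant. We choose $p_0$ after $\delta$, so that $R$ is large. Note that $R\ll n$. Call a vertex $v$ a \emph{seed} if:
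\begin{itemize}
\item the initial cooperators within distance $10$ of $v$ are exactly the rhombus at $v$;
\item no other connected set of four initial cooperators lies within distance $R$ of $v$;
\item in the first five rounds, the labels within distance $10$ of $v$ give the orders of Corollary \ref{cor:rhombus}.
\end{itemize}
Given the first condition, the second fails with probability $O(R^2p^4)=O(\delta^2)$, which we make less than $\frac12$. So $v$ is a seed with probability $\Omega(p^4)$.

Let $Y$ count the seeds. Distinct seeds are at distance at least $R-1$, so a ball of radius $2R$ contains a bounded number of them. Vertices at distance greater than $2R$ are seeds independently. Hence $\operatorname{Var}(Y)=O(\mathbb EY)$, and a.a.s.\ $Y=\Omega(n^2p^4)$.

Let $v$ be a seed. By Lemma \ref{lem:basic}(1), the only initially weak defectors within distance $R-4$ of $v$ are adjacent to its rhombus. By Lemma \ref{lem:basic}(2), every other cluster that comes within distance $R-7$ of $v$ vanishes in the first round. Cooperation advances by distance at most $1$ per round, so for $\lfloor R/3\rfloor$ rounds the rhombus evolves as it would alone. By Corollary \ref{cor:rhombus} it produces $\Omega(R^2)$ cores within distance $R/3+1$ of $v$. These are permanent by Lemma \ref{lem:basic}(3), and different seeds produce different cores. Thus a.a.s.\ $r_f=\Omega(p^4R^2)=\Omega(1)$.
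\end{proof}

\section{Conclusion}

For $1<T<\frac65$ and $n^{-1/2}\ll p\ll n^{-2/5}$, round updating leaves a density $O(p^3)$ of cooperators on the square torus \cite{DJ}, and a density bounded away from zero on the triangular torus. The invasion does not rely on the partial synchrony of rounds, since it also occurs under independent updating.

Our constant $c$ is extremely small, and we have not determined the true final density. It would be interesting to know whether it tends to $1$ as $p\to0$ with $p\gg n^{-1/2}$. We have not shown that round updating always terminates on $\Tri_n$, which is why $r_f$ is defined as a lower limit.

Two further directions remain. For $\frac65<T<\frac53$, a suitable droplet takes over the infinite grid under round updating, but cores are no longer permanent in general, and our arguments do not control what happens after droplets collide. Also, Proposition \ref{prop:term} holds on every finite graph, so analogues of Propositions \ref{prop:wall} and \ref{prop:escape} would give invasion under independent updating on the eight-neighbour grid of Nowak and May.

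\end{document}
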